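\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Fine-Grained Gap-Dependent Regret of Q-Learning\\ by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fine-grained gap-dependent regret bound that Zhang, Zheng and Xue
proved for the UCB-Hoeffding algorithm in episodic tabular Markov decision
processes. Their proof carries recursively defined weights through the horizon and
ends with an induction on visitation counts. We replace this machinery by one
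inequality for the amount by which the value overestimate exceeds a deterministic
threshold. The inequality telescopes over the steps and bounds the whole regret at
once. The proof is self-contained apart from the Azuma--Hoeffding inequality. It
also gives a stronger result for the same algorithm: the coefficient of the sum of
inverse gaps falls from $H^5$ to $H^3$, the additive term falls from $SAH^3$ to
$SAH^2$, and the remaining term does not increase.
\end{abstract}

\section{Introduction}

In reinforcement learning, a model-free agent improves its policy by updating value
estimates, without storing a transition model. A basic example with a regret
guarantee is UCB-Hoeffding \citep{jin2018}, which adds an exploration bonus to the
$Q$-learning update. We consider it on a Markov decision process (MDP) with $S$
states, $A$ actions and horizon $H$, run for $K$ episodes, or $T=KH$ steps.

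Its worst-case regret bound grows like $\sqrt T$, but on a fixed MDP the regret is
logarithmic in $T$. \citet{yang2021} proved the bound
$O(H^6SA\log(SAT)/\Delta_{\min})$, where $\Delta_{\min}$ is the least positive
suboptimality gap. The main theorem of \citet[Theorem~3.1]{zhang2026a} refines this
to an expected regret of
\begin{equation}\label{eq:old}
O\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac{H^5\log(SAT)}{\Delta_h(s,a)}
+\sum_{h=1}^H\frac{H^3\big(\sum_{t=h+1}^H\sqrt{|Z_{\opt,t}|}\big)^2\log(SAT)}
{\Delta_{\min,h}}+SAH^3\Bigg).
\end{equation}
Here $\Delta_h(s,a)$ are the individual gaps, $\Delta_{\min,h}$ is the least
positive gap at step $h$, and $Z_{\opt,t}$ is the set of optimal state-action pairs
at step $t$.

The proof of \eqref{eq:old} treats the regret at each step separately. For each step
it defines random weights on the episodes and propagates them to all later steps.
The resulting estimate involves the unknown visitation counts at those steps, which
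are then eliminated by induction. We know of no other proof of \eqref{eq:old}, and
the recent extension to variance-based bonuses \citep{zhang2026b} uses the same
framework. Model-based bounds of this type are proved by clipping Bellman surpluses
\citep{simchowitz2019,dann2021}. The surpluses of $Q$-learning are hard to control,
however, because each estimate averages values from many past episodes. This suggests
a question:
\begin{center}
\emph{Does \eqref{eq:old} follow from a single unweighted sum of the $Q$-learning
error recursion?}
\end{center}
We show that it does, once a threshold is subtracted from the error.

\medskip\noindent\textbf{A Short Proof.}
We derive \eqref{eq:old} from one inequality for a single visit
(Lemma~\ref{lem:visit}) and one summation (Lemma~\ref{lem:sum}). No weight sequences
are constructed, and no visitation count is ever estimated. The standard facts about
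the algorithm that we need are proved in the appendix.

\medskip\noindent\textbf{A Sharper Bound.}
Theorem~\ref{thm:main} improves the first term of \eqref{eq:old} by a factor $H^2$
and the last by a factor $H$. It also improves the bound of \citet{yang2021} by a
factor $H$.

\medskip\noindent\textbf{Technical Novelty.}
(a) We run the recursion on the overestimate of $V^\star$ and keep the gap of the
chosen action as a separate term on the left. The regret is then what remains after
the overestimates cancel. (b) We track only the part of the overestimate above a
threshold that depends on the step but not on the episode, so that the threshold
passes through any average over past episodes. The idea of discarding errors below a
gap-dependent level is due to \citet{simchowitz2019}, and our thresholds have the
form introduced by \citet{dann2021}. Clipping was applied to $Q$-learning recursions
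by \citet{cao2020} and \citet{xu2021}. Our contribution is the telescoping inequality
that combines (a) and (b).

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. For a failure probability
$p\in(0,1)$, put $\iota=\log(2SAT/p)$. Empty sums and empty maxima are $0$, empty
minima are $\infty$, and $1/\infty=0$.

\medskip\noindent\textbf{Tabular Episodic MDP.}
The state set $\mathcal S$ and action set $\mathcal A$ have sizes $S$ and $A$.
Episode $k\in[K]$ starts at a state $s_1^k$, which an adversary may choose based on
the past. At step $h\in[H]$ the agent plays $a_h^k$, earns a deterministic reward
$r_h(s_h^k,a_h^k)\in[0,1]$, and moves to
$s_{h+1}^k\sim\mathbb P_h(\cdot\mid s_h^k,a_h^k)$. We write $\mathbb P_{s,a,h}f$ for
the mean of $f$ under $\mathbb P_h(\cdot\mid s,a)$.

\medskip\noindent\textbf{Policies and Value Functions.}
Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects in steps
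$h,\dots,H$ starting from $s$. The optimal value functions lie in $[0,H]$ and satisfy
\begin{equation}\label{eq:bellman}
Q_h^\star(s,a)=r_h(s,a)+\mathbb P_{s,a,h}V_{h+1}^\star,\qquad
V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V_{H+1}^\star=0.
\end{equation}
If $\pi^k$ is played in episode $k$, then
$\Reg(T)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k)$.

\medskip\noindent\textbf{Suboptimality Gap.}
The bounds depend on the MDP through the following quantities.

\begin{definition}
The gap of $(s,a)$ at step $h$ is
$\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\in[0,H]$. Let $\Delta_{\min,h}$ be the
least positive gap at step $h$, and let $\Delta_{\min}=\min_h\Delta_{\min,h}$. Let
$Z_{\opt,h}=\{(s,a):\Delta_h(s,a)=0\}$, which is nonempty, and
$|Z_{\opt}|=\sum_h|Z_{\opt,h}|$.
\end{definition}

\begin{definition}
For $h,t\in[H]$, set
\[
W_h=\sum_{j=h+1}^H\sqrt{|Z_{\opt,j}|},\qquad
m_t=\max_{1\le j<t}\frac{W_j}{\Delta_{\min,j}},\qquad
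\Gamma=\sum_{j=1}^H m_j\sqrt{|Z_{\opt,j}|}.
\]
\end{definition}

We have
\begin{equation}\label{eq:gamma}
\Gamma\le\sum_{h=1}^H\frac{W_h^2}{\Delta_{\min,h}}
\qquad\text{and}\qquad
\Gamma\le\frac{W_1^2}{\Delta_{\min}}\le\frac{H|Z_{\opt}|}{\Delta_{\min}}.
\end{equation}
For the first bound, replace the maximum in $m_t$ by a sum and exchange the order of
summation. For the second, use $m_1=0$, $m_t\le W_1/\Delta_{\min}$ and the
Cauchy--Schwarz inequality.

\section{Fine-Grained Regret Upper Bound for UCB-Hoeffding}

Section~\ref{sec:result} states the algorithm and its guarantee.
Section~\ref{sec:proof} gives the proof.

\subsection{Theoretical Guarantees}\label{sec:result}

Algorithm~\ref{alg} is UCB-Hoeffding with the step sizes and bonuses used by
\citet{zhang2026a},
\[
\eta_n=\frac{H+1}{H+n},\qquad b_n=2\sqrt{H^3\iota/n}.
\]
We write $Q_h^k$, $V_h^k$ and $N_h^k$ for its tables at the start of episode $k$.
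After $n$ updates of an entry, the $i$-th update has coefficient
$\eta_i^n=\eta_i\prod_{j=i+1}^n(1-\eta_j)$.

\begin{algorithm}[ht]
\caption{UCB-Hoeffding \citep{jin2018}}\label{alg}
\begin{algorithmic}[1]
\State Set $Q_h\equiv H$, $V_h\equiv H$, $N_h\equiv0$ for $h\in[H]$, and
$V_{H+1}\equiv0$.
\For{$k=1,\dots,K$}
\For{$h=1,\dots,H$}
\State At $s=s_h^k$, play $a=a_h^k\in\argmax_{a'}Q_h(s,a')$ and observe $s_{h+1}^k$.
\State Increase $N_h(s,a)$ by one and call its new value $n$.
\State $Q_h(s,a)\gets(1-\eta_n)Q_h(s,a)
+\eta_n\big[r_h(s,a)+V_{h+1}(s_{h+1}^k)+b_n\big]$.
\State $V_h(s)\gets\min\{H,\max_{a'}Q_h(s,a')\}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $p\in(0,1)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:new}
\mathbb E[\Reg(T)]\le
800H^3\iota\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac1{\Delta_h(s,a)}
+\Gamma\Bigg)+6SAH^2+pHT.
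\end{equation}
\end{theorem}

Take $T\ge2$ (otherwise the regret is at most $1$) and $p=1/T$, the value used by
\citet{zhang2026a} to prove \eqref{eq:old}. Then $\iota\le3\log(SAT)$ and $pHT=H$.
By the first bound in \eqref{eq:gamma}, the expected regret is
\[
O\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac{H^3\log(SAT)}{\Delta_h(s,a)}
+\sum_{h=1}^H\frac{H^3\big(\sum_{t=h+1}^H\sqrt{|Z_{\opt,t}|}\big)^2\log(SAT)}
{\Delta_{\min,h}}+SAH^2\Bigg),
\]
which implies \eqref{eq:old} term by term. By the second bound in \eqref{eq:gamma},
the middle term may be replaced by $H^4|Z_{\opt}|\log(SAT)/\Delta_{\min}$. In
particular, if some gap is positive, the expected regret is
$O(H^5SA\log(SAT)/\Delta_{\min})$.

\medskip\noindent\textbf{Remark:}
For this algorithm, the coefficient $H^3\iota$ of the inverse gaps is of the right
order. Take one state, two actions and $p=1/T$. Let all rewards be zero, except that
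action $1$ earns $\Delta\in(0,1/2)$ at step $H$. There is one positive gap, and
$\Gamma=0$. After $n\ge1$ plays at step $H$, the estimate of an action exceeds its
reward by an amount in $[b_n,2b_n]$, by Lemma~\ref{lem:eta}(c). Let $K$ be large. If
action $1$ is played at step $H$ at least $K/2$ times, then at its last play its
estimate is at most $2\Delta<H$. The estimate of action $2$ is then no larger, which
requires at least $H^3\iota/\Delta^2$ plays of action $2$. Otherwise action $2$ is
played more than $K/2\ge H^3\iota/\Delta^2$ times. In both cases the regret is at
least $H^3\iota/\Delta$.

\subsection{A Telescoping Analysis}\label{sec:proof}

The proof has three parts.

(1) We write the regret as a sum of gaps, and recall the one-step error recursion in
a form that displays the gap (Lemmas~\ref{lem:regret} and~\ref{lem:step}).

(2) We subtract thresholds from this recursion, at the cost of half the gap
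(Lemma~\ref{lem:visit}).

(3) We sum over all visits (Lemma~\ref{lem:sum}) and choose the thresholds.

\subsubsection{Relating the Regret to the Value Overestimate}

Denote the gap and the value overestimate along the trajectory by
\[
\Delta_h^k=\Delta_h(s_h^k,a_h^k),\qquad u_h^k=(V_h^k-V_h^\star)(s_h^k),
\]
so that $u_{H+1}^k=0$. Put $\beta_0=H$, and $\beta_n=6\sqrt{H^3\iota/n}$ for $n\ge1$.
The next two lemmas are standard \citep{yang2021,jin2018}, and
Appendix~\ref{app:standard} proves both.

\begin{lemma}\label{lem:regret}
$\mathbb E[\Reg(T)]=\mathbb E\big[\sum_{h=1}^H\sum_{k=1}^K\Delta_h^k\big]$.
\end{lemma}

\begin{lemma}\label{lem:step}
There is an event $\mathcal E$ of probability at least $1-p$ on which, for all
$h\in[H]$ and $k\in[K]$,
\begin{equation}\label{eq:step}
u_h^k\ge0\qquad\text{and}\qquad
u_h^k+\Delta_h^k\le\beta_n+\sum_{i=1}^n\eta_i^n\,u_{h+1}^{k^i}.
\end{equation}
Here $n=N_h^k(s_h^k,a_h^k)$, and $k^1<\dots<k^n$ are the earlier episodes in which
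the pair $(s_h^k,a_h^k)$ was visited at step $h$.
\end{lemma}

We also use two properties of the step sizes, proved in Lemma~\ref{lem:eta}:
\begin{equation}\label{eq:eta}
\sum_{i=1}^n\eta_i^n\le1\quad(n\ge0),\qquad\qquad
\sum_{n=i}^\infty\eta_i^n\le1+\frac1H\quad(i\ge1).
\end{equation}
From here on the argument is deterministic.

\subsubsection{Thresholding the Overestimate at Each Visit}

Summing \eqref{eq:step} as it stands gives only a $\sqrt T$ bound, because
$\sum_n\beta_n$ diverges. We therefore subtract a positive constant from $\beta_n$.
At a suboptimal pair the gap pays for this constant. At an optimal pair we pay for it
by tolerating a larger overestimate at step $h$ than at step $h+1$.

Fix real numbers $\varepsilon_1,\dots,\varepsilon_H>0$ such that
\begin{equation}\label{eq:budget}
\sum_{t=h+1}^H\varepsilon_t\le\frac{\Delta_{\min,h}}4\qquad\text{for all }h\in[H],
\end{equation}
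and define
\[
\tau_h=\sum_{t=h}^H\varepsilon_t,\qquad
x_h^k=(u_h^k-\tau_h)_+,\qquad
\theta_h(s,a)=
\begin{cases}
\varepsilon_h,&\Delta_h(s,a)=0,\\
\Delta_h(s,a)/4,&\Delta_h(s,a)>0.
\end{cases}
\]
In particular, $\tau_{H+1}=0$ and $x_{H+1}^k=0$.

\begin{lemma}\label{lem:visit}
On $\mathcal E$, for all $h\in[H]$ and $k\in[K]$, with $n$ and $k^i$ as in
Lemma~\ref{lem:step} and $\theta=\theta_h(s_h^k,a_h^k)$,
\begin{equation}\label{eq:visit}
x_h^k+\frac{\Delta_h^k}2\le(\beta_n-\theta)_++\sum_{i=1}^n\eta_i^n\,x_{h+1}^{k^i}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R\ge0$ be the right side of \eqref{eq:visit}. In \eqref{eq:step}, use
$\beta_n\le\theta+(\beta_n-\theta)_+$ and
$u_{h+1}^{k^i}\le\tau_{h+1}+x_{h+1}^{k^i}$. Since $\sum_i\eta_i^n\le1$, we get
\[
u_h^k+\Delta_h^k\le\theta+\tau_{h+1}+R.
\]
If $\Delta_h^k=0$, then $\theta+\tau_{h+1}=\tau_h$. Hence $u_h^k-\tau_h\le R$, and so
$x_h^k\le R$.

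If $\Delta_h^k>0$, then $\theta+\tau_{h+1}\le\Delta_h^k/2$ by \eqref{eq:budget}.
Hence $u_h^k+\Delta_h^k/2\le R$, and $x_h^k\le u_h^k$ because $u_h^k\ge0$.
\end{proof}

\subsubsection{Telescoping over the Steps}

\begin{lemma}\label{lem:sum}
On $\mathcal E$, for all positive $\varepsilon_1,\dots,\varepsilon_H$ satisfying
\eqref{eq:budget},
\[
\sum_{h=1}^H\sum_{k=1}^K\Delta_h^k\le
2e\sum_{h=1}^H\sum_{s,a}\bigg(H+\frac{36H^3\iota}{\theta_h(s,a)}\bigg).
\]
\end{lemma}

\begin{proof}
Sum \eqref{eq:visit} over the visits to one triple $(s,a,h)$. Each value of $n$
occurs at most once. With $c=6\sqrt{H^3\iota}$, the first terms on the right add up
to at most
\[
\sum_{n\ge0}(\beta_n-\theta)_+\le
H+\int_0^{c^2/\theta^2}\Big(\frac c{\sqrt y}-\theta\Big)\,dy
=H+\frac{36H^3\iota}\theta.
\]
Each $x_{h+1}^{k^i}$ receives a total coefficient of at most $1+1/H$, by
\eqref{eq:eta}. Every episode visits exactly one pair at step $h$, so summing over
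$(s,a)$ gives
\begin{equation}\label{eq:telescope}
\sum_{k=1}^Kx_h^k+\frac12\sum_{k=1}^K\Delta_h^k\le
\Big(1+\frac1H\Big)\sum_{k=1}^Kx_{h+1}^k
+\sum_{s,a}\bigg(H+\frac{36H^3\iota}{\theta_h(s,a)}\bigg).
\end{equation}
Multiply \eqref{eq:telescope} by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h\in[H]$.
Since $x_{H+1}^k=0$, all the $x$-terms cancel except $\sum_kx_1^k\ge0$ on the left,
which we drop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\delta>0$, which is needed only because $m_t$ may vanish, take
\[
\varepsilon_t=\frac{\sqrt{|Z_{\opt,t}|}}{4(m_t+\delta)}.
\]
Condition \eqref{eq:budget} is trivial if $h=H$ or $\Delta_{\min,h}=\infty$.
Otherwise $m_t\ge W_h/\Delta_{\min,h}>0$ for every $t>h$, so
\[
\sum_{t>h}\varepsilon_t\le
\frac{\Delta_{\min,h}}{4W_h}\sum_{t>h}\sqrt{|Z_{\opt,t}|}=\frac{\Delta_{\min,h}}4.
\]
The optimal pairs contribute $\sum_t|Z_{\opt,t}|/\varepsilon_t$ to
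$\sum_{h,s,a}1/\theta_h(s,a)$, and this tends to $4\Gamma$ as $\delta\to0$. The event
$\mathcal E$ does not depend on $\delta$. Lemma~\ref{lem:sum} therefore shows that,
on $\mathcal E$,
\[
\sum_{h,k}\Delta_h^k\le
288e\,H^3\iota\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac1{\Delta_h(s,a)}
+\Gamma\Bigg)+2e\,SAH^2.
\]
The complement of $\mathcal E$ has probability at most $p$, and
$\sum_{h,k}\Delta_h^k\le HT$ always. Since $288e<800$ and $2e<6$,
Lemma~\ref{lem:regret} gives \eqref{eq:new}.
\end{proof}

\section{Conclusion}

The fine-grained regret bound for UCB-Hoeffding follows from the summation that
\citet{jin2018} used for the worst-case bound, applied to the part of the value
overestimate above a step-dependent threshold. Keeping the gap in the recursion lets
one telescoping sum account for the regret at all steps. This shortens the proof and
improves the dependence on $H$. We have not treated the separate results of
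\citet{zhang2026a} on the AMB algorithm and its refinements.

\appendix
\bigskip\noindent
Appendix~\ref{app:related} credits the sources of the ideas used above, and
Appendix~\ref{app:compare} compares our proof with the original one.
Appendices~\ref{app:general} and~\ref{app:standard} supply the standard facts.

\section{Related Work}\label{app:related}

\textbf{Optimistic $Q$-Learning.}
The algorithm, the step-size estimates, the error recursion behind
Lemma~\ref{lem:step} and the summation with factor $1+1/H$ all come from
\citet{jin2018}. \citet{yang2021} obtained logarithmic regret by combining the
identity in Lemma~\ref{lem:regret} with weighted sums of estimation errors.
\citet{zhang2026a} split these sums by state-action pair to obtain \eqref{eq:old}.
\citet{zhang2026b} extended that method to Bernstein-type bonuses. Their pseudo value
functions also involve the excess of the overestimate above a threshold. That
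threshold is a single constant and serves to control empirical variances, while the
regret is still bounded through weighted sums.

\medskip\noindent\textbf{Clipping for Model-Based Algorithms.}
\citet{simchowitz2019} introduced clipping, including the use of a threshold of order
$\Delta_{\min}/H$ at optimal pairs. \citet{dann2021} clip at the larger of
$\Delta_h(s,a)/4$ and a freely chosen threshold. They require the expected sum of
these thresholds, from the first suboptimal action onward, to be at most half the
expected sum of gaps. Our $\theta_h$ and condition \eqref{eq:budget} are
deterministic counterparts of their choices. \citet{chen2025} prove variance-aware
fine-grained bounds in the model-based setting.

\medskip\noindent\textbf{Clipping for Model-Free Algorithms.}
\citet{cao2020} clip the bonus in the $Q$-learning recursion at
$\Delta_h(s,a)/(H+1)$ and pay an extra factor $1+1/H$ at each step. In the tabular
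case their bound retains a $\sqrt{SK}$ term. \citet{xu2021} apply clipping to the
confidence widths of a different algorithm, AMB, with auxiliary half-clipped widths
for the optimal pairs. In Lemma~\ref{lem:visit} the gap is available as an additive
term, so the threshold at a suboptimal pair loses no factor of $H$. The function
$(u-\tau_h)_+$ handles the optimal pairs without an auxiliary recursion.

\section{Comparison with the Original Proof}\label{app:compare}

Both proofs start from the regret identity and the error recursion of \citet{jin2018}.
\citet{zhang2026a} then bound $u_{h+1}^k$ by the $Q$-error
$(Q_{h+1}^k-Q_{h+1}^\star)(s_{h+1}^k,a_{h+1}^k)$. This error is at least
$u_{h+1}^k+\Delta_{h+1}^k$, so a gap is given away at every step, and each run of the
recursion bounds the regret at only one step. Their argument continues with the
following ingredients, in their numbering:
\begin{enumerate}
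\item three families of recursively defined weights and estimates for their norms
(Lemma~D.3);
\item a rearrangement bound for weighted sums of bonuses (Lemma~D.4);
\item weighted error recursions for each pair, iterated over the steps
(Lemmas~3.2 and~3.3);
\item a backward induction on visitation counts, in which each step applies
Cauchy--Schwarz in two ways and solves two quadratic inequalities (Lemma~3.4).
\end{enumerate}
Our Lemmas~\ref{lem:visit} and~\ref{lem:sum}, with the choice of $\varepsilon_t$,
replace all four.

\citet{yang2021} and \citet{zhang2026a} both explain why the model-based method does
not transfer directly: the Bellman surplus of $Q$-learning compares past value
estimates with current ones. Our argument never forms a surplus. It compares every
estimate at step $h$, past or current, with the same function $V_h^\star+\tau_h$.

\section{General Lemmas}\label{app:general}

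\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
If $X_1,\dots,X_n$ are martingale differences with $|X_i|\le c_i$ for positive
constants $c_i$, then for every $y>0$,
\[
\Pr\Big(\Big|\sum_{i=1}^nX_i\Big|\ge y\Big)\le
2\exp\bigg(-\frac{y^2}{2\sum_ic_i^2}\bigg).
\]
\end{lemma}

The next lemma is from \citet{jin2018}. We include a proof.

\begin{lemma}\label{lem:eta}
For every $n\ge1$,
\[
\textup{(a)}\ \sum_{i=1}^n\eta_i^n=1,\qquad
\textup{(b)}\ \sum_{i=1}^n(\eta_i^n)^2\le\frac{2H}n,\qquad
\textup{(c)}\ b_n\le\sum_{i=1}^n\eta_i^nb_i\le2b_n.
\]
Moreover, \textup{(d)} $\sum_{n\ge i}\eta_i^n\le1+1/H$ for every $i\ge1$.
\end{lemma}

\begin{proof}
Part (a) holds because $\eta_1=1$ and each update is a convex combination. Since
$\eta_i^n/\eta_{i+1}^n=i/(H+i)$, the coefficients increase with $i$. Thus
$\eta_i^n\le\eta_n\le2H/n$, which with (a) gives (b). The $b_i$ decrease, so (a)
gives the lower bound in (c). Averaging a decreasing sequence with increasing
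coefficients gives at most its plain average (Chebyshev's sum inequality), so
$\sum_i\eta_i^nb_i\le\frac1n\sum_ib_i\le2b_n$. For (d), if $n>i$ then
$\eta_i^n=\frac{n-1}{H+n}\eta_i^{n-1}$, that is,
$H\eta_i^n=(n-1)\eta_i^{n-1}-n\eta_i^n$. Summing gives
$H\sum_{n>i}\eta_i^n\le i\eta_i$, and so
$\sum_{n\ge i}\eta_i^n\le(1+i/H)\eta_i=1+1/H$.
\end{proof}

\section{Proofs of the Standard Lemmas}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
By \eqref{eq:bellman},
\[
\Delta_h^k=V_h^\star(s_h^k)-\mathbb P_{s_h^k,a_h^k,h}V_{h+1}^\star-r_h(s_h^k,a_h^k).
\]
Condition on the history up to and including $s_1^k$. Then
$\mathbb P_{s_h^k,a_h^k,h}V_{h+1}^\star$ has the same mean as
$V_{h+1}^\star(s_{h+1}^k)$, so the conditional mean of $\sum_h\Delta_h^k$ telescopes
to $(V_1^\star-V_1^{\pi^k})(s_1^k)$. Sum over $k$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
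Fix $(s,a,h)$ and let $k^i$ be the episode of its $i$-th visit. Put
\[
\xi_i=V_{h+1}^\star(s_{h+1}^{k^i})-\mathbb P_{s,a,h}V_{h+1}^\star,
\]
and $\xi_i=0$ if there is no such visit. We have $|\xi_i|\le H$, and $\xi_i$ has mean
zero given the history up to the choice of action at the $i$-th visit. So the $\xi_i$
are martingale differences. For fixed $n\in[K]$, Lemmas~\ref{lem:azuma}
and~\ref{lem:eta}(b) give
\[
\Pr\Big(\Big|\sum_{i=1}^n\eta_i^n\xi_i\Big|\ge b_n\Big)\le
2\exp\bigg(-\frac{4H^3\iota/n}{4H^3/n}\bigg)=\frac p{SAT}.
\]
Let $\mathcal E$ be the event that $|\sum_{i\le n}\eta_i^n\xi_i|\le b_n$ for all
$SAT$ choices of $(s,a,h,n)$. Then $\Pr(\mathcal E)\ge1-p$.

Work on $\mathcal E$, and let $n=N_h^k(s,a)$. If $n\ge1$, unrolling the update and
subtracting \eqref{eq:bellman} gives
\[
(Q_h^k-Q_h^\star)(s,a)=\sum_{i=1}^n\eta_i^nu_{h+1}^{k^i}
+\sum_{i=1}^n\eta_i^n(\xi_i+b_i).
\]
By Lemma~\ref{lem:eta}(c), the last sum lies in $[0,3b_n]=[0,\beta_n]$. If $n=0$,
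then $(Q_h^k-Q_h^\star)(s,a)=H-Q_h^\star(s,a)\in[0,\beta_0]$. In both cases,
\begin{equation}\label{eq:twosided}
0\le(Q_h^k-Q_h^\star)(s,a)-\sum_{i=1}^n\eta_i^nu_{h+1}^{k^i}\le\beta_n.
\end{equation}

Suppose that $u_{h+1}^k\ge0$ for all $k$, as is true for $h=H$. The lower bound in
\eqref{eq:twosided} gives $Q_h^k\ge Q_h^\star$, and hence
$V_h^k(s)=\min\{H,\max_aQ_h^k(s,a)\}\ge V_h^\star(s)$. Descending in $h$ shows that
$u_h^k\ge0$ for all $h$ and $k$.

Finally, $a_h^k$ is greedy, so $V_h^k(s_h^k)\le Q_h^k(s_h^k,a_h^k)$ and
\[
u_h^k+\Delta_h^k=V_h^k(s_h^k)-Q_h^\star(s_h^k,a_h^k)
\le(Q_h^k-Q_h^\star)(s_h^k,a_h^k).
\]
The upper bound in \eqref{eq:twosided} now gives \eqref{eq:step}.
\end{proof}

\end{document}
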